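\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{prop}[df]{Proposition}
\newtheorem{rmrk}[df]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\amin}{\underline{\alpha}_K}
\newcommand{\amax}{\overline{\alpha}_K}

\begin{document}
\title[A sharp contrast condition for the CRFVE method]{A sharp contrast condition for the solvability of the Crouzeix--Raviart finite volume element method in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a scalar diffusion coefficient may vary inside the elements before the Crouzeix--Raviart finite volume element (CRFVE) discretization ceases to be solvable. To a triangle $K$, and the interior point defining its control volumes, we attach an explicit number $\kappa_K^*$. It equals $13+6\sqrt5$ for a right isosceles triangle with its barycenter. The scheme is coercive if the contrast in each $K$ is at most $\kappa_K^*$, whatever the jumps between elements. Our main result is that invertibility itself can fail just above this value. On all sufficiently fine uniform refinements of a triangulation of a simply connected polygon, any global contrast bound above $\min_K\kappa_K^*$ admits a smooth, mesh dependent coefficient with a singular stiffness matrix. The same is true of the barycentric box method. On fine unstructured meshes satisfying local nondegeneracy conditions, the elementwise CRFVE bound cannot be relaxed by any fixed factor larger than one. For bounded element contrasts that stay uniformly below the threshold, we obtain a GMRES estimate for the symmetric additive average Schwarz preconditioner with no smallness assumption on the mesh size.
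\end{abstract}
\maketitle

\section{Introduction}
In this paper we study the solvability of the Crouzeix--Raviart finite volume element (CRFVE) discretization of $-\nabla\cdot(\alpha\nabla u)=f$ when the mesh does not resolve the coefficient $\alpha$. The scheme, due to Chatzipantelidis \cite{Ch}, looks for a nonconforming piecewise linear function whose fluxes balance the source on a control volume around each edge. If $\alpha$ is constant on each element, its matrix is the finite element matrix. Otherwise the matrix is in general nonsymmetric, and positivity of $\alpha$ gives no evident reason for it to be invertible.

The usual analysis of linear finite volume element methods treats them as perturbations of the Galerkin method, cf.\ \cite{BR,Ch,ELL}. It yields solvability once the mesh size $h$ is small compared with the scale on which $\alpha$ varies. For the conforming scheme, Wang, Huang and Li \cite[Lemma 3.3]{WHL} give an explicit sufficient condition in terms of the first two derivatives of the coefficient. Testing element matrices for positivity is another standard source of sufficient conditions, cf.\ \cite{XZ}, and other finite volume schemes are known to develop negative modes for strongly anisotropic tensors, cf.\ \cite[Section 4.3]{Dr}. Recently Maros \cite{Ma} found sharp contrast conditions for a different property, the discrete maximum principle of Galerkin methods. There the local threshold can be exceeded on larger meshes.

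Loneland, Marcinkowski and Rahman \cite{LMR} analyzed an additive average Schwarz method for the CRFVE system. Their GMRES estimates, which rest on the framework of \cite{MRLV}, hold for $h$ below an unspecified $h_0$. Their experiments, however, use $2+\sin(100\pi x)\sin(100\pi y)$ on meshes with as few as eight cells per side, and in other runs they multiply it locally by factors up to $10^6$. Solvability causes no visible difficulty. Later work on the average method has concentrated on richer coarse spaces, cf.\ \cite{MR,YDS}. This leaves a basic question. Is the restriction on $h$ an artifact of the proof, or can the scheme break down, and if so, exactly when?

We answer it in terms of a geometric constant $\kappa_K^*$, given in Definition~\ref{df:nu}. The contrast of $\alpha$ on a set is the ratio of its largest to its smallest value there.
\begin{itemize}
\item On every triangulation, the scheme is coercive if the contrast in each element $K$ is at most $\kappa_K^*$ (Theorem~\ref{thm:coercive}).
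\item For the family of uniform refinements of a given triangulation, $\min_K\kappa_K^*$ is exactly the largest \emph{global} contrast that guarantees an invertible matrix, even among smooth coefficients (Theorem~\ref{thm:uniform}). This also holds for the classical barycentric box method (Proposition~\ref{prop:box}).
\item The elementwise condition cannot be relaxed by any fixed factor on fine unstructured meshes (Theorem~\ref{thm:general}). Here we assume that, in some disc, the primal and dual meshes are shape regular, $\kappa_K^*$ is bounded, and no vertex has degree three.
\end{itemize}
The domain is a simply connected polygon throughout, and the singular coefficients depend on the mesh. We know of no earlier sharp invertibility threshold for either scheme.

The first statement is a $2\times2$ computation. The difficulty lies in the converse. One indefinite element need not make the assembled form indefinite. Moreover, a nonsymmetric matrix can lose definiteness without ever becoming singular. We therefore prove that the determinant changes sign. A duality turns the problem into a conforming one, in which a constant skew-symmetric part of the coefficient acts only on the boundary. The scheme has just enough freedom to cross the threshold while keeping that part constant.

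Section~\ref{sect:prelim} describes the discretization and proves coercivity. The singular coefficients are constructed in Section~\ref{sect:singular}. Section~\ref{sect:asm} draws the consequences for the Schwarz method, and Section~\ref{sect:examples} evaluates the constants, including the admissible mesh size for elementwise Lipschitz coefficients on the standard mesh of a square.

\section{Preliminaries}\label{sect:prelim}
\subsection{The Model Problem}
Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz polygon and $f\in L^2(\Omega)$. The problem to be discretized is
\[
-\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Let $\T_h$ be a conforming triangulation of $\Omega$ with largest element diameter $h$. We always assume that the scalar coefficient $\alpha$ extends from the interior of each $K\in\T_h$ to a positive continuous function on $K$. Its extreme values on $K$ are $\amin$ and $\amax$, and $\kappa_K(\alpha)=\amax/\amin$. Jumps between elements are not restricted.

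\subsection{Basic notation}
A triangle $K$ has vertices $p_1,p_2,p_3$ and barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. The edge opposite $p_i$ is $e_i$, and its midpoint is $m_i$. Every triangle carries a marked interior point $z=z_K$. We put
\[
r_i=p_i-z,\qquad \mu_i=\lambda_i(z),\qquad \gamma_i=[z,p_i].
\]
Whenever a triangle is mapped by a similarity, its labels and its marked point are carried along. Two triangles are \emph{adjacent} if they share an edge.

For a triangulation $\T$, let $\CR(\T)$ be the space of piecewise linear functions that are continuous at the edge midpoints. Those vanishing at the boundary midpoints form $\CR_0(\T)$. The continuous piecewise linear functions form $S(\T)$, and $S_0(\T)$ is the subspace with zero trace. Gradients are taken elementwise. We write $J$ for the counterclockwise rotation by $\pi/2$, and $\nabla^\perp=J\nabla$. A real matrix $C$, symmetric or not, is called positive definite if $C\xi\cdot\xi>0$ for all $\xi\ne0$.

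\begin{df}\label{df:nu}
Let $\rho_i$ and $d_i$ be the distances from $p_i$ and from $z$, respectively, to the line containing $e_i$. We set
\[
\nu_i=\frac{|p_i-z|+d_i-\rho_i}{2\rho_i},\qquad \nu_K=\max_i\nu_i,\qquad \kappa_K^*=1+\frac1{\nu_K}\in(1,\infty].
\]
\end{df}
Thus $2\nu_i\geq0$ is the relative detour made by going from $p_i$ to the opposite line through $z$. In particular, $\nu_K=0$ if and only if $z$ is the orthocenter.

\subsection{The CRFVE method}
The segments $\gamma_i$ cut $K$ into three subtriangles. The control volume $b_e$ of an interior edge $e$ is the union of the two subtriangles containing $e$. With $V_h=\CR_0(\T_h)$, the method seeks $u_h\in V_h$ such that
\begin{equation}\label{eq:scheme}
a_h(u_h,v):=-\sum_e v(m_e)\int_{\partial b_e}\alpha\nabla u_h\cdot\mathbf n\,ds=\sum_e v(m_e)\int_{b_e}f\,dx\qquad\forall v\in V_h .
\end{equation}
The sums run over the interior edges, $m_e$ is the midpoint of $e$, and $\mathbf n$ is the outer normal. In \cite{LMR} the form $a_h(u,v)$ is written $a_h^{FV}(u,I_h^*v)$. Its matrix in the nodal basis is denoted by $A(\alpha)$.

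On each element the scheme sees only the triple $\ba_K=(\alpha_1,\alpha_2,\alpha_3)$ of the mean values of $\alpha$ over $\gamma_1,\gamma_2,\gamma_3$. For any $\ba\in\R^3$ we define
\[
N_K(\ba)=\sum_{i=1}^3\alpha_iB_i,\qquad B_i=\nabla\lambda_i\,r_i^{t}.
\]
The first lemma identifies $a_h$ with a finite element form that has a nonsymmetric tensor coefficient.

\begin{lem}\label{lem:tensor}
With $N_K=N_K(\ba_K)$, we have for all $u,v\in V_h$
\begin{equation}\label{eq:tensor}
a_h(u,v)=\sum_{K}|K|\,N_K\nabla^\perp u\cdot\nabla^\perp v .
\end{equation}
\end{lem}
\begin{proof}
Let $p_i,p_j,p_k$ be in counterclockwise order. The vector $Jr_i$ is normal to $\gamma_i$ and has length $|\gamma_i|$. It points from the subtriangle on $e_j$ into the subtriangle on $e_k$. As $v$ vanishes at boundary midpoints, the contribution of $\gamma_i$ to $a_h(u,v)$ is always
\[
\alpha_i\,(\nabla u\cdot Jr_i)\,\bigl(v(m_k)-v(m_j)\bigr).
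\]
Since $m_k-m_j=(p_j-p_k)/2=|K|J\nabla\lambda_i$, this equals $|K|\alpha_iB_i\nabla^\perp u\cdot\nabla^\perp v$.
\end{proof}

The right-hand side of \eqref{eq:tensor} also defines a form on $\CR(\T)/\R$, for any assignment of triples to the elements of a triangulation $\T$. Each term, written in the midpoint values of $u$ and $v$, is invariant under similarities of $K$, including reflections.

\begin{lem}\label{lem:algebra}
Let $M=\sum_i\mu_ir_ir_i^t$, and let $q_1,q_2$ be an orthonormal eigenbasis of this symmetric positive definite matrix.
\begin{enumerate}
\item[(i)] We have $B_1+B_2+B_3=I$ and $\|B_i\|_2=1-\mu_i+2\nu_i$. The symmetric part of $B_i$ has the eigenvalues $-\nu_i$ and $1-\mu_i+\nu_i$.
\item[(ii)] The map $\ba\mapsto N_K(\ba)$ is a linear bijection from $\R^3$ onto
\[
\mathcal N=\{N\in\R^{2\times2}: MN\text{ is symmetric}\}.
\]
This space contains $q_1q_1^t$, $q_2q_2^t$ and the inverse of each of its invertible members.
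\item[(iii)] If $\ba$ is positive, then $\det N_K(\ba)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Differentiating $\sum_i\lambda_i(x)r_i=x-z$ gives $\sum_iB_i=I$. A matrix $gr^t$ has norm $|g||r|$, and its symmetric part has the eigenvalues $(g\cdot r\pm|g||r|)/2$. Here $\nabla\lambda_i\cdot r_i=1-\mu_i=1-d_i/\rho_i$ and $|\nabla\lambda_i|=1/\rho_i$. This proves (i).

From $r_j\cdot\nabla\lambda_i=\delta_{ij}-\mu_i$ and $\sum_j\mu_jr_j=0$ we get $M\nabla\lambda_i=\mu_ir_i$. Hence
\[
MN_K(\ba)=\sum_i\alpha_i\mu_i\,r_ir_i^t ,
\]
which gives (iii). No two of the $r_i$ are parallel, so the matrices $r_ir_i^t$ are a basis of the symmetric matrices. This gives the bijection. Finally, $\mathcal N$ consists of the matrices that are self-adjoint for the inner product $M\xi\cdot\eta$, and the rest of (ii) follows.
\end{proof}

We can now prove the sufficient condition. It needs no regularity of the mesh.

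\begin{thm}\label{thm:coercive}
For every $K\in\T_h$ and every unit vector $\xi$,
\begin{equation}\label{eq:osc}
N_K\xi\cdot\xi\ge\amin-\nu_K(\amax-\amin).
\end{equation}
If $\alpha$ has Lipschitz constant $L$ on $K$, then also
\begin{equation}\label{eq:lip}
N_K\xi\cdot\xi\ge\amin-\tfrac12\nu_K(1+\nu_K)\,L\,r_K,\qquad r_K=\max_i|r_i|.
\end{equation}
If $\kappa_K(\alpha)\le\kappa_K^*$ for all $K$, then $A(\alpha)$ is positive definite and \eqref{eq:scheme} has a unique solution.
\end{thm}
\begin{proof}
The numbers $w_i=B_i\xi\cdot\xi$ have sum $1$. By Lemma~\ref{lem:algebra}(i), each of them, and each sum of two of them, is at least $-\nu_K$. So the negative ones add up to $-\omega$ with $0\le\omega\le\nu_K$, and the others add up to $1+\omega$. Therefore
\begin{equation}\label{eq:means}
N_K\xi\cdot\xi=\sum_iw_i\alpha_i\ge\min_i\alpha_i-\nu_K\bigl(\max_i\alpha_i-\min_i\alpha_i\bigr),
\end{equation}
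which implies \eqref{eq:osc}.

If $\alpha$ is constant on $K$, then $N_K=\alpha I$. If it is not, the means cannot attain both $\amin$ and $\amax$, because the three segments share the point $z$. Thus $\max_i\alpha_i/\min_i\alpha_i<\kappa_K(\alpha)$, and the bound in \eqref{eq:means} is positive when $\kappa_K(\alpha)\le\kappa_K^*$. With Lemma~\ref{lem:tensor}, this proves the last assertion.

For \eqref{eq:lip}, let $g=\alpha-\amin\geq0$ and $t_0=\omega/(1+\omega)$. The mean $g_i=\int_0^1g(z+tr_i)\,dt$ satisfies
\[
t_0\,g(z)-\tfrac12Lr_Kt_0^2\le g_i\le g(z)+\tfrac12Lr_K ,
\]
where the lower bound comes from integrating over $[0,t_0]$ only. We use the lower bound where $w_i\geq0$ and the upper bound where $w_i<0$. The terms with $g(z)$ cancel, leaving $\sum_iw_ig_i\ge-\frac12\omega(1+t_0)Lr_K$. Since $t_0\le\omega\le\nu_K$, the estimate follows.
\end{proof}

\section{Loss of Invertibility}\label{sect:singular}
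The sign of the determinant of a real bilinear form does not depend on the basis. It is positive if the form is positive definite. Our aim is to make it negative.

\subsection{A dual problem}
The next lemma is a discrete form of Keller's duality for plane conductors \cite{Ke}. It rests on the orthogonal decomposition of Arnold and Falk \cite{AF}, whose short proof we include.

\begin{lem}\label{lem:dual}
Let $\T$ be a triangulation of a simply connected Lipschitz polygon, with a positive triple on each element, and let
\[
c(\psi,\varphi)=\sum_K|K|\,N_K^{-1}\nabla\psi\cdot\nabla\varphi .
\]
The determinant of \eqref{eq:tensor} on $\CR_0(\T)$ has the same sign as that of $c$ on $S(\T)/\R$. The same holds for the pair $\CR(\T)/\R$ and $S_0(\T)$.
\end{lem}
\begin{proof}
Let $(V,X)$ be either pair of spaces. Let $W$ be the space of piecewise constant vector fields with the $L^2$ inner product. For $v\in V$ and $\psi\in X$,
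\[
\sum_K\int_K\nabla^\perp v\cdot\nabla\psi\,dx=\sum_K\int_{\partial K}v\,\partial_s\psi\,ds=0 .
\]
Indeed, the tangential derivative of $\psi$ is constant on each edge, and the jump of $v$ has mean zero on each interior edge. On a boundary edge, either $v$ has mean zero or $\partial_s\psi=0$.

Let $n_T$, $n_V$, $n_I$, $n_B$ count the triangles, vertices, interior edges and boundary edges. For both pairs, $\dim V+\dim X=n_I+n_V-1$. By Euler's formula and $3n_T=2n_I+n_B$, this is $2n_T=\dim W$. Hence $W=\nabla^\perp V\oplus\nabla X$, orthogonally.

Multiplication by the $N_K$ is an operator $N$ on $W$, and $\det N>0$ by Lemma~\ref{lem:algebra}(iii). In an orthonormal basis adapted to the decomposition, the two forms have the matrices $N_{11}$ and $(N^{-1})_{22}$. Jacobi's identity $\det N_{11}=\det N\,\det(N^{-1})_{22}$ finishes the proof.
\end{proof}

\subsection{Lattice patches}
Repeated point reflections of a triangle $K$ in edge midpoints tile the plane. The vertices of the tiling form a lattice. Each tile $\tau$ is the image of $K$ under a map $x\mapsto\pm x+b$, so that $N_\tau(\ba)=N_K(\ba)$. We let $\PP_n=\PP_n(K)$ be the set of the $8n^2$ tiles in the parallelogram
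\[
\{p_1+s(p_2-p_1)+t(p_3-p_1):|s|,|t|\le n\}.
\]
The following lemma is the central step. It produces a negative determinant that no positive definite surroundings can undo.

\begin{lem}\label{lem:key}
Let $C$ be a positive definite $2\times2$ matrix, let $q_1,q_2$ be orthonormal, and suppose that $C\xi\cdot\xi<\varepsilon$ for some unit vector $\xi$. Then there are an integer $n$ and matrices
\[
D_\tau\in\{0,\ \varepsilon q_1q_1^t,\ \varepsilon q_2q_2^t,\ \varepsilon I\},\qquad\tau\in\PP_n,
\]
with the following property. Let $\T\supset\PP_n$ be any triangulation of a polygon. Let $C_\tau=C-D_\tau$ on $\PP_n$, and let $C_\tau$ be any positive definite matrices on the other elements. Then
\[
c(\psi,\varphi)=\sum_{\tau\in\T}|\tau|\,C_\tau\nabla\psi\cdot\nabla\varphi
\]
has a negative determinant both on $S(\T)/\R$ and on $S_0(\T)$.
\end{lem}
\begin{proof}
\emph{Step 1: the infinite lattice.} Let $C_s$ be the symmetric part of $C$. Let $\mathcal H$ be the Hilbert space of continuous piecewise linear functions on the tiling with $\nabla\psi\in L^2(\R^2)$, modulo constants, with inner product
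\[
(\psi,\varphi)_{\mathcal H}=\int_{\R^2}C_s\nabla\psi\cdot\nabla\varphi\,dx .
\]
The compactly supported functions form a subspace $S_c$. The matrix $C-C_s$ is a multiple of $J$, and $\nabla^\perp\psi$ is divergence free. Hence
\begin{equation}\label{eq:null}
\int_{\R^2}C\nabla\psi\cdot\nabla\varphi\,dx=(\psi,\varphi)_{\mathcal H},\qquad\psi\in\mathcal H,\ \varphi\in S_c .
\end{equation}

The space $S_c$ is dense in $\mathcal H$. To see this, let $w\perp S_c$ and let $b$ be an edge vector. The function $w(\cdot+b)-w$ is also orthogonal to $S_c$. Its nodal values are square summable, so it is the limit in $\mathcal H$ of its nodal truncations. It is therefore constant, and so it is zero. As this holds for every edge vector, $w$ is constant.

\emph{Step 2: a negative minor.} Take $0\ne\chi\in C_c^\infty(\R^2)$. For large $k$, the function $\Phi=\chi(x)\sin(k\,\xi\cdot x)$ satisfies $\int(C_s-\varepsilon I)\nabla\Phi\cdot\nabla\Phi\,dx<0$. Its nodal interpolants on finer and finer scaled copies of the tiling converge to it in $H^1$. The integral is invariant under dilations, so there is $\varphi_0\in S_c$ with
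\begin{equation}\label{eq:phi0}
\|\varphi_0\|_{\mathcal H}^2<\varepsilon\|\nabla\varphi_0\|_{L^2}^2 .
\end{equation}

Let $\ell_1,\dots,\ell_m$ be the functionals $\psi\mapsto|\tau|^{1/2}q_i\cdot\nabla\psi|_\tau$, where $i=1,2$ and $\tau\subset\operatorname{supp}\varphi_0$. Let $g_j\in\mathcal H$ represent $\ell_j$, and put $G_{ij}=\ell_i(g_j)$. Then $G=\ell\ell^*$, where $\ell=(\ell_j)_j:\mathcal H\to\R^m$. By \eqref{eq:phi0}, $\|\ell\|^2>1/\varepsilon$. The symmetric matrix $I-\varepsilon G$ is thus not positive semidefinite, and so one of its principal minors is negative:
\begin{equation}\label{eq:minor}
\det(I-\varepsilon G)_{\mathcal I\mathcal I}<0\qquad\text{for some }\mathcal I\subset\{1,\dots,m\}.
\end{equation}
We let $D_\tau$ be the sum of the $\varepsilon q_iq_i^t$ over those $i$ for which the functional of $(\tau,i)$ has its index in $\mathcal I$. In particular, $D_\tau=0$ outside the support of $\varphi_0$.

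\emph{Step 3: finite meshes.} Let $\PP_n$ cover the support of $\varphi_0$. Let $\T$ and $C_\tau$ be as in the statement, and let $X$ be one of the two spaces. Then
\[
c=c^0-\varepsilon\sum_{j\in\mathcal I}\ell_j\otimes\ell_j,
\]
where $c^0$ is positive definite and has the coefficient $C$ on all of $\PP_n$. Define $\psi_j\in X$ by $c^0(\psi_j,\varphi)=\ell_j(\varphi)$ for all $\varphi\in X$, and put $G^X_{ij}=\ell_i(\psi_j)$. The determinant formula for a low rank update gives
\begin{equation}\label{eq:update}
\det c=\det c^0\cdot\det(I-\varepsilon G^X)_{\mathcal I\mathcal I},\qquad\det c^0>0 .
\end{equation}

Suppose that for every large $n$ some choice of $\T$, $C_\tau$ and $X$ gives $\det c\ge0$. The elements outside $\PP_n$ contribute nonnegatively to $c^0(\psi_j,\psi_j)$, so
\[
\int_{\PP_n}C_s\nabla\psi_j\cdot\nabla\psi_j\,dx\le\ell_j(\psi_j)\le\|\nabla\psi_j\|_{L^2(\PP_n)} .
\]
Hence $\|\nabla\psi_j\|_{L^2(\PP_n)}$ is bounded independently of $n$. Along a subsequence, $\psi_j-\psi_j(p_1)$ converges at every lattice point, for every $j$. By Fatou's lemma the limit $\psi_j^\infty$ belongs to $\mathcal H$.

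Every $\varphi\in S_c$ is an admissible test function for large $n$. Passing to the limit and using \eqref{eq:null}, we get $(\psi_j^\infty,\varphi)_{\mathcal H}=\ell_j(\varphi)$. By density, $\psi_j^\infty=g_j$. Thus $G^X\to G$ along the subsequence, and \eqref{eq:minor} and \eqref{eq:update} contradict $\det c\geq0$.
\end{proof}

We call a positive triple $\ba^0$ \emph{critical} for $K$ if $\min_{|\xi|=1}N_K(\ba^0)\xi\cdot\xi=0$. Suppose that $\nu_i=\nu_K>0$, and let $m>0$. The triple
\begin{equation}\label{eq:critical}
\alpha^0_i=m\kappa_K^*,\qquad\alpha^0_j=m\quad(j\ne i)
\end{equation}
gives $N_K(\ba^0)=m(I+B_i/\nu_K)$, so it is critical by Lemma~\ref{lem:algebra}(i).

\begin{prop}\label{prop:patch}
Let $\ba^0$ be critical for $K$, and let $O\subset(0,\infty)^3$ be a neighborhood of $\ba^0$. There are $n$ and triples $\ba_\tau\in O$, $\tau\in\PP_n(K)$, with the following property. Let $\T$ be a triangulation of a simply connected Lipschitz polygon which contains a scaled and translated copy of $\PP_n(K)$. Assign the triples $\ba_\tau$ to that copy, and $(1,1,1)$ to all other elements. Then \eqref{eq:tensor} has a negative determinant on $\CR_0(\T)$ and on $\CR(\T)/\R$.
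\end{prop}
\begin{proof}
Let $N_0=N_K(\ba^0)$. For $\eta=N_0\xi$ we have $N_0^{-1}\eta\cdot\eta=N_0\xi\cdot\xi$. So the symmetric part of $N_0^{-1}$ is positive semidefinite and singular. For every $\varepsilon>0$, Lemma~\ref{lem:key} therefore applies to
\[
C=N_0^{-1}+\tfrac\varepsilon2I,
\]
with $q_1,q_2$ taken from Lemma~\ref{lem:algebra}. By Lemma~\ref{lem:algebra}(ii), the four possible matrices $C-D_\tau$ lie in $\mathcal N$. They tend to $N_0^{-1}$ as $\varepsilon\to0$. For small $\varepsilon$ they are thus of the form $N_K(\ba_\tau)^{-1}$ with $\ba_\tau\in O$. The claim now follows from Lemmas~\ref{lem:key} and~\ref{lem:dual}.
\end{proof}

It remains to pass from triples to coefficients.

\begin{lem}\label{lem:realize}
Every triple in $(1,\kappa)^3$ is the triple of means of some $\alpha\in C^\infty(K)$ with $1\le\alpha\le\kappa$ and $\alpha=1$ near $\partial K$.
\end{lem}
\begin{proof}
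Choose smooth functions $0\le\chi_i\le1$ with disjoint compact supports in the interior of $K$, such that $\chi_i=0$ on $\gamma_j$ for $j\ne i$. The mean $\bar\chi_i$ of $\chi_i$ over $\gamma_i$ can be made arbitrarily close to $1$. Then $\alpha=1+\sum_i(\alpha_i-1)\chi_i/\bar\chi_i$ has the required properties.
\end{proof}

\subsection{Uniformly refined meshes}
Let $\T^1$ be any triangulation of $\Omega$ with any marked points. We obtain $\T^k$ by dividing each $K\in\T^1$ into $k^2$ congruent triangles. These are images of $K$ under maps $x\mapsto\pm x/k+b$, and they inherit its marked point.

\begin{thm}\label{thm:uniform}
Let $\kappa^*=\min_{K\in\T^1}\kappa_K^*$.
\begin{enumerate}
\item[(i)] If $\sup_\Omega\alpha/\inf_\Omega\alpha\le\kappa^*$, then $A(\alpha)$ is invertible on every $\T^k$.
\item[(ii)] Let $\kappa>\kappa^*$. For every sufficiently large $k$ there are $\alpha^-,\alpha^\circ\in C^\infty(\overline\Omega)$ with values in $[1,\kappa]$ such that, on $\T^k$,
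\[
\det A(\alpha^-)<0,\qquad\det A(\alpha^\circ)=0 .
\]
Both are equal to $1$ outside a patch whose number of elements is independent of $k$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:coercive}. For (ii), take $K\in\T^1$ with $\kappa_K^*=\kappa^*$, and $m>1$ with $m\kappa^*<\kappa$. Apply Proposition~\ref{prop:patch} to the triple \eqref{eq:critical} and $O=(1,\kappa)^3$. For $k\ge4n$, the subdivision of $K$ contains a scaled copy of $\PP_n(K)$.

Define $\alpha^-$ by Lemma~\ref{lem:realize} on this copy, and as $1$ elsewhere. It is smooth, and $\det A(\alpha^-)<0$. Since $\det A(1)>0$, the determinant vanishes at $\alpha^\circ=1+t(\alpha^--1)$ for some $t\in(0,1)$.
\end{proof}

For $\alpha^\circ$, the homogeneous discrete problem has a nonzero solution, and for some $f$ the problem \eqref{eq:scheme} has no solution at all.

The argument extends to the box method, cf.\ \cite{BR,ELL}. Its trial space is $S_0(\T_h)$. Its control volumes surround the vertices and are bounded by the segments $[z_K,m_i]$. Its bilinear form is defined as in \eqref{eq:scheme}, with vertices in place of midpoints.

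\begin{prop}\label{prop:box}
If all $z_K$ are barycenters, then Theorem~\ref{thm:uniform} also holds for the box method, with the same $\kappa^*$.
\end{prop}
\begin{proof}
Let $\alpha_i$ now be the mean of $\alpha$ over $[z,m_i]$. With $p_i,p_j,p_k$ counterclockwise, this segment contributes
\[
\alpha_i\,\bigl(\nabla u\cdot J(m_i-z)\bigr)\bigl(v(p_k)-v(p_j)\bigr).
\]
Since $m_i-z=-r_i/2$ and $p_k-p_j=-2|K|J\nabla\lambda_i$, the form is \eqref{eq:tensor} on $S_0(\T^k)$. Part (i) follows as in Theorem~\ref{thm:coercive}.

For (ii) no duality is needed. With the same critical triple as before, apply Lemma~\ref{lem:key} to $C=J^tN_K(\ba^0)J+\frac\varepsilon2I$ and the basis $J^tq_1,J^tq_2$. For small $\varepsilon$, Lemma~\ref{lem:algebra}(ii) gives $C-D_\tau=J^tN_K(\ba_\tau)J$ with $\ba_\tau\in(1,\kappa)^3$. Lemma~\ref{lem:realize} holds equally for the segments $[z,m_i]$, and we conclude as above.
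\end{proof}

\subsection{Unstructured meshes}
An irregular mesh need not contain a lattice patch. Jumps between elements, however, allow us to imitate one. We pick scattered elements of nearly equal shape and join them by highly conducting channels.

\begin{thm}\label{thm:general}
Let $U\subset\Omega$ be an open disc, $\sigma>0$ and $\theta>1$. There are $h_1>0$ and $n_1$ such that the following holds. Let $\T_h$ be any triangulation with $h<h_1$ such that
\begin{enumerate}
\item[(a)] in each element meeting $U$, the angles, the $\mu_i$ and $\nu_K$ are all at least $\sigma$;
\item[(b)] no vertex in $U$ belongs to exactly three elements.
\end{enumerate}
Then there are positive, elementwise smooth coefficients $\alpha^-$ and $\alpha^\circ$, both satisfying
\[
\kappa_K(\alpha)\le\theta\,\kappa_K^*\qquad\text{for all }K\in\T_h,
\]
with $\det A(\alpha^-)<0$ and $\det A(\alpha^\circ)=0$. They are nonconstant on at most $n_1$ elements.
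\end{thm}

Condition (b) is automatic if all angles are smaller than $2\pi/3$.

\begin{proof}
\emph{Step 1: finitely many models.} Normalize a labeled, marked triangle by a similarity so that $p_1=(0,0)$, $p_2=(1,0)$ and $p_3$ lies in the upper half plane. The shapes allowed by (a) then form a compact set $\mathcal K$.

For $\hat K\in\mathcal K$, apply Proposition~\ref{prop:patch} to \eqref{eq:critical}, with $\T$ equal to the patch itself. This gives a patch $\PP$ and triples $\ba_\tau$ of contrast less than $\theta\kappa^*_{\hat K}$, for which \eqref{eq:tensor} has a negative determinant on
\[
\CR(\PP)/\R=\R^{E}/\R .
\]
Here $E$ is the set of all edges of $\PP$.

The term of $\tau$ in this form, written in midpoint values, depends continuously on the shape. So $\hat K$ has a neighborhood with the following property. If each term is evaluated at its own shape $K_\tau$ from this neighborhood, then the determinant is still negative, and the contrast of $\ba_\tau$ is less than $\theta\kappa^*_{K_\tau}$. Finitely many such neighborhoods, say $n_0$, cover $\mathcal K$. Let $n_1$ be the largest number of triangles in the corresponding patches.

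\emph{Step 2: finitely many drawings.} Fix $n_0n_1$ disjoint closed discs $U_l\subset U$. In each of them draw the radii $R_{l,1},R_{l,2},R_{l,3}$ pointing west, east and north. Their cyclic order is counterclockwise, like that of the edges $e_1(\tau),e_2(\tau),e_3(\tau)$ of every tile.

Consider one of the $n_0$ patches and an injective assignment $\tau\mapsto l(\tau)$ of discs to its tiles. For each interior edge $e_i(\tau)=e_j(\tau')$ of the patch, join the outer ends of $R_{l(\tau),i}$ and $R_{l(\tau'),j}$ by a polygonal arc in $U$. The arcs can be taken pairwise disjoint, meeting the assigned discs only at their endpoints. Indeed, such a drawing exists on the patch itself, with a small disc inside each tile. An orientation preserving homeomorphism of the plane onto $U$ carries these small discs, with their three marked boundary points, to the assigned ones. Polygonal approximation then gives the arcs.

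We fix one drawing for each of the finitely many patches and assignments. From now on, $h$ is small compared with all radii and with all distances between disjoint parts of a drawing or from a drawing to $\partial U$. This determines $h_1$. After an arbitrarily small translation of the discs and drawings, no mesh vertex lies on an arc or on a horizontal or vertical diameter, and none of their endpoints lies on a mesh edge.

\emph{Step 3: an element with three separate arms.} We claim that each disc $U_l$ contains an element $K^l$ within $10h$ of its center, and that there are three sets of elements, the \emph{arms}, with these properties:
\begin{itemize}
\item The arms are disjoint and do not contain $K^l$. No element of one arm is adjacent to an element of another.
\item Arm $i$ is connected through edges and lies within $10h$ of $R_{l,i}$. It contains a neighbor of $K^l$ and the element containing the outer end of $R_{l,i}$.
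\end{itemize}

List the elements crossed by the horizontal diameter from west to east. Consecutive ones are adjacent. Take a shortest subsequence $K_0,\dots,K_m$ with the same first and last members in which consecutive members are still adjacent. Then nonconsecutive members are not adjacent. The union of this chain is connected, so some member meets the vertical diameter.

Now list the elements crossed by the vertical diameter, starting from the north, and let $K'$ be the first one adjacent to a member of the chain. It lies within $3h$ of the center. Neither $K'$ nor any of its predecessors belongs to the chain. One edge of $K'$ is shared with its immediate predecessor, so $K'$ has one or two neighbors in the chain.

If there is just one, $K_a$, we take $K^l=K_a$. The arms are $\{K_0,\dots,K_{a-1}\}$, $\{K_{a+1},\dots,K_m\}$, and $K'$ together with its predecessors.

If there are two, $K_a$ and $K_b$ with $a<b$, then $b\ge a+2$. Otherwise three elements would be mutually adjacent, and they would surround a vertex excluded by (b). We take $K^l=K'$. The arms are $\{K_0,\dots,K_a\}$, $\{K_b,\dots,K_m\}$, and the predecessors of $K'$.

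In both cases the ordering along the diameters gives the distance bounds, and the claim is proved. We label $K^l$ so that its edge $e_i$ is shared with arm $i$.

\emph{Step 4: the coefficient.} At least $n_1$ of the labeled elements $K^l$ have their shapes in the same neighborhood from Step 1. Assign the tiles of the corresponding patch $\PP$ injectively to these elements, and take the drawing fixed for this assignment. Call the elements $K^{l(\tau)}$ \emph{selected}.

To each $e\in E$ we attach a \emph{channel}. If $e=e_i(\tau)$ is a boundary edge of $\PP$, the channel is arm $i$ of $K^{l(\tau)}$. If $e$ is an interior edge, the channel consists of the two corresponding arms and all elements meeting the arc between them. Each channel is connected through edges and has no edge on $\partial\Omega$. Different channels have no common element or edge, and no channel contains a selected element. For arms of the same disc this is Step 3. In all other cases the pieces concerned lie within $10h$ of disjoint parts of the drawing.

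On $K^{l(\tau)}$, let $\alpha$ be smooth with means $\ba_\tau$ and contrast at most $\theta\kappa^*_{K^{l(\tau)}}$. Such a function exists by Lemma~\ref{lem:realize} and scaling. Let $\alpha=t$ on the channels and $\alpha=s$ on all remaining elements. Then
\[
a_h=a^{\rm sel}+t\,a^{\rm ch}+s\,a^{\rm rem},
\]
where the last two forms are sums of terms $\int_K\nabla u\cdot\nabla v\,dx$.

The kernel $X$ of $a^{\rm ch}$ consists of the functions in $V_h$ that are constant on each channel. These constants can be chosen independently, so they define a surjection $\pi:X\to\R^E/\R$. On $X$ we have $a^{\rm sel}(u,v)=b(\pi u,\pi v)$, where $\det b<0$ by Step 1. Functions in $Y=\ker\pi$ have zero gradient on the channels and on the selected elements. Hence $a^{\rm rem}$ is positive definite on $Y$. In a basis of $X$ adapted to $Y$,
\[
\det\bigl((a^{\rm sel}+s\,a^{\rm rem})|_X\bigr)=s^{\dim Y}\bigl(\det b\cdot\det(a^{\rm rem}|_Y)+O(s)\bigr).
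\]
Fix $s>0$ so small that this is negative. The form $a^{\rm ch}$ is positive definite on a complement $X'$ of $X$ in $V_h$. As $t\to\infty$,
\[
\det a_h=t^{\dim X'}\Bigl(\det(a^{\rm ch}|_{X'})\cdot\det\bigl((a^{\rm sel}+s\,a^{\rm rem})|_X\bigr)+O(t^{-1})\Bigr).
\]
This is negative for large $t$, which gives $\alpha^-$.

Finally, deform $\alpha^-$ linearly to its minimum on each element. The element contrasts do not increase, and the final matrix is symmetric positive definite. The determinant therefore vanishes on the way, which gives $\alpha^\circ$.
\end{proof}

\begin{rmrk}
The patch sizes come from compactness and are not explicit. Theorem~\ref{thm:general} uses large jumps between elements, so it does not determine the largest admissible global contrast on an unstructured mesh.
\end{rmrk}

\section{The Additive Average Method and GMRES}\label{sect:asm}
We recall the method of \cite{LMR}. Let $a^{FE}_h(u,v)=\sum_K\int_K\alpha\nabla u\cdot\nabla v\,dx$, with norm $\|\cdot\|_a$. The domain is split into nonoverlapping subdomains $\Omega_j$, each a union of elements. For $j\geq1$, the space $V_j$ is spanned by the nodal basis functions of the edges interior to $\Omega_j$. The coarse space $V_0$ consists of the functions whose nodal values inside each $\Omega_j$ equal the average of their nodal values on $\partial\Omega_j$.

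Let $T^{(1)}$ be the sum of the $a_h^{FE}$-orthogonal projections onto these spaces. The CRFVE operator with the symmetric preconditioner is
\[
T^{(2)}=T^{(1)}F,\qquad\text{where }a_h^{FE}(Fu,v)=a_h(u,v)\quad\forall u,v\in V_h .
\]
The local spaces are mutually orthogonal, so the eigenvalues of $T^{(1)}$ are at most $2$. Let $\lambda>0$ be the smallest one. In the setting of \cite{LMR}, with a quasi-uniform mesh and shape regular subdomains, \cite[Theorem 4.5]{LMR} gives
\[
\lambda\ge c/\beta,\qquad\beta=\max_j\,\kappa_j^\delta\,(H_j/h_j)^2 .
\]
Here $H_j$ and $h_j$ are the diameter and the mesh size of $\Omega_j$, and $\kappa_j^\delta$ is the contrast of $\alpha$ in the layer of elements of $\Omega_j$ touching $\partial\Omega_j$. The constant $c$ is independent of $\alpha$, $H_j$ and $h_j$.

The perturbation argument of \cite[Theorem 5.2]{MRLV} transfers this bound to $T^{(2)}$ when $h\beta$ is small. Theorem~\ref{thm:coercive} lets us drop that restriction. We use the known device of working in the inner product induced by the preconditioner, cf.\ \cite{St,Sp}.

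\begin{thm}\label{thm:gmres}
Let $0<\eta\le1$, and suppose that $\kappa_K(\alpha)\le\bar\kappa$ and $\nu_K(\kappa_K(\alpha)-1)\le1-\eta$ for all $K$. Then, for every $h$, the residuals $\mathbf r_m$ of GMRES for $T^{(2)}$ in the norm $\|\cdot\|_a$ satisfy
\[
\|\mathbf r_m\|_a\le\Bigl(\frac2\lambda\Bigr)^{1/2}\Bigl(1-\frac{\eta^2\lambda}{98\,\bar\kappa^4}\Bigr)^{m/2}\|\mathbf r_0\|_a .
\]
In contrast, $T^{(2)}$ is singular for the coefficients $\alpha^\circ$ of Theorems~\ref{thm:uniform} and~\ref{thm:general}. It has a negative real eigenvalue for $\alpha^-$, and for all coefficients close enough to $\alpha^-$ in the maximum norm.
\end{thm}
\begin{proof}
By \eqref{eq:osc}, $N_K\xi\cdot\xi\ge\eta\amin|\xi|^2$. Writing $N_K=\amin I+\sum_i(\alpha_i-\amin)B_i$ and using Lemma~\ref{lem:algebra}(i), we also get
\[
\|N_K\|_2\le\amin+(\amax-\amin)(2+6\nu_K)\le7\amax .
\]
Hence $a_h(u,u)\ge c_0\|u\|_a^2$ and $\|Fu\|_a\le c_1\|u\|_a$, with $c_0=\eta/\bar\kappa$ and $c_1=7\bar\kappa$.

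Let $\langle u,v\rangle=a_h^{FE}((T^{(1)})^{-1}u,v)$, with norm $\|\cdot\|_*$. Then $\lambda\|u\|_*^2\le\|u\|_a^2\le2\|u\|_*^2$, and
\[
\langle T^{(2)}u,u\rangle=a_h(u,u),\qquad\|T^{(2)}u\|_*^2=a_h^{FE}(Fu,T^{(1)}Fu)\le2c_1^2\|u\|_a^2 .
\]
For $\omega=c_0/(2c_1^2)$ it follows that
\[
\|(I-\omega T^{(2)})u\|_*^2\le\|u\|_*^2-\frac{c_0^2}{2c_1^2}\|u\|_a^2\le\Bigl(1-\frac{\lambda c_0^2}{2c_1^2}\Bigr)\|u\|_*^2 .
\]
The minimizing property of GMRES gives $\|\mathbf r_m\|_a\le\|(I-\omega T^{(2)})^m\mathbf r_0\|_a$, and the estimate follows.

The matrix of $T^{(2)}$ is the product of a symmetric positive definite matrix and $A(\alpha)$. Its determinant therefore has the sign of $\det A(\alpha)$, which is continuous in $\alpha$. A real matrix with a negative determinant has a negative real eigenvalue.
\end{proof}

The last argument applies to every symmetric positive definite preconditioner. For $\alpha^-$, no such preconditioner gives an operator that is positive definite in any inner product. Estimates of Eisenstat--Elman--Schultz type, as used in \cite{LMR}, are then impossible.

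\section{Examples}\label{sect:examples}
The values below are obtained by exact calculation; we report no numerical experiments.

Divide the unit square into squares of side $\delta$, cut them by parallel diagonals, and mark the barycenters. For an acute vertex $p_i$ we have $\rho_i=\delta$, $d_i=\delta/3$ and $|r_i|=\sqrt5\,\delta/3$. For the vertex at the right angle, $\nu_i=0$. Thus
\[
\nu_K=\frac{\sqrt5-2}6,\qquad\kappa^*=13+6\sqrt5\approx26.42 .
\]
On these meshes, both the CRFVE method and the box method are solvable for every coefficient of contrast at most $26$. On all sufficiently fine ones, each method fails for some smooth coefficient of contrast at most $27$.

The coefficients tested in \cite{LMR} are elementwise constant multiples of functions with values in $[1,3]$. On the meshes just described, \eqref{eq:osc} gives
\[
a_h(u,u)\ge\tfrac13(1-2\nu_K)\|u\|_a^2\ge0.3\,\|u\|_a^2
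\]
for every mesh size, frequency and jump. Such coefficients are therefore covered by Theorem~\ref{thm:gmres} even when they are far from resolved.

The hypotheses of \cite{LMR} are that $\alpha\geq1$ and that $\alpha$ is Lipschitz on each member of a partition aligned with the mesh. For the class that allows all such partitions, we can locate the largest mesh size guaranteeing solvability to within four percent.

\begin{prop}\label{prop:h0}
On the meshes above, consider coefficients $\alpha\ge1$ with Lipschitz constant at most $L$ on each element. Let $\Lambda_0=36+72/\sqrt5\approx68.2$.
\begin{enumerate}
\item[(i)] If $L\delta<\Lambda_0/(1+\nu_K)\approx65.6$, then $A(\alpha)$ is positive definite.
\item[(ii)] If $\Lambda>\Lambda_0$, then on every sufficiently fine mesh some such coefficient with $L\delta\le\Lambda$ makes $A(\alpha)$ singular.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\Lambda_0=2\delta/(\nu_Kr_K)$, so (i) follows from \eqref{eq:lip}. For (ii), choose $m>1$ with $m\Lambda_0<\Lambda$, and let $p_i$ be an acute vertex. Since $r_i\cdot r_j<0$ for $j\ne i$, the function
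\[
m+\frac{m\Lambda_0}{\delta}\max\Bigl\{0,\frac{(x-z)\cdot r_i}{|r_i|}\Bigr\}
\]
has the critical means \eqref{eq:critical}. Add to it small multiples of the functions $\chi_j$ from Lemma~\ref{lem:realize}, scaled with the element. This realizes all triples in a neighborhood $O$ independent of $\delta$, while keeping $\alpha\ge1$ and $L\delta\le\Lambda$. Proposition~\ref{prop:patch} gives a coefficient in the class with a negative determinant. Linear interpolation with the constant $1$ stays in the class and gives a singular one.
\end{proof}

In particular, the ellipticity estimate in \cite[Lemma 2.5]{LMR} does require a restriction on the mesh size.

We end by asking whether a better choice of $z_K$ removes the threshold. In an acute triangle it does. The orthocenter gives $\kappa_K^*=\infty$, and the fluxes reduce to the familiar two-point ones. In an obtuse triangle it does not.

\begin{prop}
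If $K$ has an angle $\vartheta>\pi/2$, then
\[
\sup_{z\in\operatorname{int}K}\kappa_K^*=\frac{1+\sin\vartheta}{1-\sin\vartheta}.
\]
\end{prop}
\begin{proof}
Let the obtuse angle be at $p_3$. As $z\to p_3$, we have $\nu_3\to0$, while $\nu_1$ and $\nu_2$ tend to $\nu_0=(1/\sin\vartheta-1)/2$. The asserted value is $1+1/\nu_0$, so it remains to show that $\nu_K\ge\nu_0$ for every $z$.

Let $t_i$ be the unit vector from $p_3$ towards $p_i$, and write $z=p_3+s_1t_1+s_2t_2$ with $s_1,s_2>0$. For $\{i,j\}=\{1,2\}$ we have $d_i=s_i\sin\vartheta$ and
\[
|p_i-z|\ge(p_i-z)\cdot t_i=|p_i-p_3|-s_i-s_j\cos\vartheta .
\]
Adding the two estimates gives
\[
2\rho_1(\nu_1-\nu_0)+2\rho_2(\nu_2-\nu_0)\ge(s_1+s_2)(\sin\vartheta-\cos\vartheta-1)>0 .
\]
Hence $\nu_1>\nu_0$ or $\nu_2>\nu_0$.
\end{proof}

For instance, let $\T^1$ contain an angle larger than $150^\circ$. Whatever points are marked in $\T^1$, Theorem~\ref{thm:uniform} gives, on every sufficiently fine uniform refinement, a smooth coefficient with values in $[1,3]$ for which the CRFVE matrix is singular.

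\end{document}
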